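# Mutual Influence Regression Beyond the Unit Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

In the mutual influence regression model of Fan, Lan, Zou and Tsai (2022), a fixed number of coefficients in the unit $\ell_1$ ball is estimated with error of order $(nT)^{-1/2}$ from $n$ actors and $T$ periods. We study how much smaller the error can be outside this ball. We assume a fixed number of bounded, exogenous weight matrices and Gaussian errors. The results concern typical coefficients: probabilities are averaged over a fixed, arbitrarily small cube.

We prove a lower bound that holds for every design. Quasi-maximum likelihood and least squares both attain it when the Gram matrix of the spatial lags is at least of order $(nT)^2$, and their error is then $O_p\{(nT)^{-1}\}$. With symmetric weights no estimator beats $(nT)^{-1}$, and none beats $n^{-1}T^{-1/2}$ if these weights are also constant over time.

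We verify the Gram condition on open sets of coefficients in three designs built from attributes. In long panels with a fixed $n\ge5$, iid attributes with a positive continuous density and an untruncated Gaussian kernel, the $\ell_1$ sphere is the exact frontier of the root-$nT$ regime. In a model of large sparse networks with a sufficiently wide kernel, the fast rate holds when each coefficient is below one in absolute value and an associated tree operator has norm above one. For two random pairings with $T=O(n)$, the optimal rate is exactly $(nT)^{-1}$ on an explicit region.

## 1. Introduction

When the responses of several actors feed back on one another, the strength of the feedback affects how precisely it can be measured. Fan et al. (2022) describe such feedback by the mutual influence regression (MIR) model
$$Y_t=B_tY_t+\epsilon_t,\qquad B_t=\lambda_1W_1^{(t)}+\cdots+\lambda_dW_d^{(t)},\qquad t=1,\dots,T.\tag{1.1}$$
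Here $Y_t\in\mathbb R^n$, and $W_k^{(t)}$ records how similar the actors are in their $k$-th attribute at time $t$. For fixed $d$, their Theorems 1 and 2 show that the quasi-maximum likelihood estimator (QMLE) recovers $\lambda$ and every $B_t$ with error $O_p\{(nT)^{-1/2}\}$. Their Condition (C2) requires $\|\lambda\|_1=\sum_k|\lambda_k|<1$.

This restriction is easily violated once several attributes are included. The simulations of Fan et al. (2022) take $\lambda_k=0.2$ with $d=6$ and $d=12$, so that $\|\lambda\|_1$ equals 1.2 and 2.4. The QMLE coefficients in their mutual fund example add up to 1.149. The model remains well defined for almost every $\lambda\in\mathbb R^d$, as Kelejian and Robinson (1995) noted for $d=1$.

Existing theory for spatial autoregressions concerns the stability region and its boundary. Lee (2004) and Gupta and Robinson (2018) assume that $(I-B_t)^{-1}$ is bounded, and Elhorst et al. (2012) describe the stability region for several weight matrices. Lee and Yu (2013) and Baran and Pap (2009) let the coefficients approach the boundary. The closest work is Rossi and Lieberman (2023). They allow similarity-based weights and one coefficient that is at most one or local to one, and they treat these cases together by random norming. In time series, explosive coefficients can be estimated exponentially fast (White, 1958), but influence there runs in one direction only.

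We know of no comparable rate theory for mutual influence on open sets outside the stability region. Two questions arise. (i) How far can the rate $(nT)^{-1/2}$ be improved? (ii) For which coefficients and attribute designs does an improvement occur?

We address both for fixed $d$, Gaussian errors, bounded exogenous weights and typical coefficients, in the sense of Section 2.1. For question (i), we prove a lower bound with random norming that holds for every design. The QMLE attains it, with error $O_p\{(nT)^{-1}\}$, whenever the Gram matrix of the spatial lags is at least of order $(nT)^2$. For symmetric weights, no estimator beats $(nT)^{-1}$. For question (ii), we verify the Gram condition in three designs. The first shows that, for long panels with an untruncated kernel, the root-$nT$ normal limit cannot be extended to any set of positive measure outside the $\ell_1$ ball. The third shows that the bound $(nT)^{-1}$ is attained.

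The gain comes from the time variation that distinguishes MIR. The product $\prod_t\det(I-B_t)$ is a polynomial in $\lambda$ of degree up to $nT$. When the weights change with $t$, its zero set can pass within a distance of order $(nT)^{-1}$ of a typical coefficient. One mode of the response is then amplified by a factor of order $nT$, while the noise keeps its size.

Section 2 gives the general bounds, Section 3 treats the three designs, and Section 4 concludes. The conditions and all proofs are in the Appendix.

## 2. Lower Bounds and Estimation

### 2.1. Model and Notation

Put $N=nT$, stack the periods into $Y,\epsilon\in\mathbb R^N$, and let $W_k=\mathrm{diag}(W_k^{(1)},\dots,W_k^{(T)})$. Define
$$W(u)=\sum_ku_kW_k,\qquad \Delta(\lambda)=I_N-W(\lambda),\qquad D(\lambda)=\det\Delta(\lambda),\qquad X=(W_1Y,\dots,W_dY).$$
With true coefficient $\lambda_0$, the model reads $Y=X\lambda_0+\epsilon$, where $\epsilon\sim N(0,\sigma_0^2I_N)$. Since $D(0)=1$, the matrix $\Delta(\lambda)$ is invertible for almost every $\lambda$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\varrho_{\min}$ for the smallest eigenvalue.

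The QMLE $\hat\lambda$ is any maximizer over all of $\mathbb R^d$ of
$$\ell_c(\lambda)=\log|D(\lambda)|-\frac N2\log\|Y-X\lambda\|^2.$$
This is the criterion of Fan et al. (2022) with the constraint removed. The least squares estimator is $\hat\lambda_{\rm LS}=(X^\top X)^{-1}X^\top Y$.

Outside the ball, the zeros of $D$ can become dense in an open set as $N$ grows. We therefore fix a closed cube $Q\subset\mathbb R^d$, as small as desired, and **take $\lambda_0$ to be uniform on $Q$**. By Markov's inequality, an event of probability at most $\gamma^2$ has conditional probability at most $\gamma$ for all $\lambda_0$ outside a fraction $\gamma$ of $Q$. This is what we mean by typical coefficients. The exceptional set may depend on $n$ and $T$. Neither $\hat\lambda$ nor $\hat\lambda_{\rm LS}$ uses $Q$.

We say that *no estimator beats* $r_N$ if, for every $\gamma>0$, there is $\eta>0$ such that
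$$P\{|a^\top(\tilde\lambda-\lambda_0)|\le\eta r_N\}\le\gamma$$
for all large $N$, all unit vectors $a$ and all estimators $\tilde\lambda$. These estimators may use $Q$ and $\sigma_0$. Such a statement implies a minimax lower bound over $Q$.

### 2.2. Lower Bounds

Conditions (M1)–(M3) in Appendix A require Gaussian errors with exogenous weights, a uniform $\lambda_0$ with fixed $d$, and bounded weights, respectively. Define
$$V=\sigma_0^{-2}X^\top X+N^2I_d.$$

**Theorem 1.** *Under Conditions (M1) and (M2), for every $\gamma>0$ there is $\eta>0$, depending only on $\gamma$, $d$ and $Q$, such that*
$$P\{|a^\top(\tilde\lambda-\lambda_0)|\le\eta\,(a^\top V^{-1}a)^{1/2}\}\le\gamma$$
*for all $n$ and $T$, all weight matrices, all $a\ne0$ and all estimators $\tilde\lambda$.*

For symmetric weights there is also a nonrandom bound. This case includes all discrete attributes in Fan et al. (2022), because row normalization preserves symmetry when actors are linked exactly to the members of their own class.

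**Theorem 2.** *Assume Conditions (M1)–(M3), and let every $W_k^{(t)}$ be symmetric. Then no estimator beats $(nT)^{-1}$. If the weights also do not depend on $t$, no estimator beats $n^{-1}T^{-1/2}$.*

Symmetry cannot simply be dropped, since a shift matrix turns (1.1) into an explosive time series autoregression.

### 2.3. Parameter Estimation

We call a sequence of designs *resonant on $Q$* if
$$\lim_{\delta\to0}\limsup_{N\to\infty}P\{\varrho_{\min}(X^\top X)<\delta^2N^2\}=0.\tag{2.1}$$

**Theorem 3.** *Under Conditions (M1)–(M3) and (2.1), as $N\to\infty$, the QMLE exists with probability tending to one, and*
$$\|V^{1/2}(\hat\lambda-\lambda_0)\|=O_p(1).$$
*In particular, with $\hat B_t=\sum_k\hat\lambda_kW_k^{(t)}$,*
$$\|\hat\lambda-\lambda_0\|=O_p\{(nT)^{-1}\}\quad\text{and}\quad\sup_{t\le T}\|\hat B_t-B_t\|=O_p\{(nT)^{-1}\}.$$
*The same conclusions hold for $\hat\lambda_{\rm LS}$.*

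By the Cauchy–Schwarz inequality, $|a^\top(\hat\lambda-\lambda_0)|=O_p\{(a^\top V^{-1}a)^{1/2}\}$. Hence both estimators attain the bound of Theorem 1 for every contrast. Least squares is generally inconsistent inside the ball (see Lee, 2002, for exceptions), yet it is rate optimal in resonant designs. No bound on $\Delta^{-1}(\lambda_0)$ and no separate identification condition is needed.

**Remark 1.** If the weights are symmetric, Theorem 3 also holds for iid errors with mean zero and finite fourth moment. The proof is in Appendix B.

## 3. Weight Matrices Induced by Attributes

For continuous attributes we use the kernel of Fan et al. (2022). Given a threshold $\phi\in(0,\infty]$, the similarity of actors $i\ne j$ in attribute $k$ at time $t$ is
$$\exp\{-(Z_{ki}^{(t)}-Z_{kj}^{(t)})^2\}\,\mathbf 1\{|Z_{ki}^{(t)}-Z_{kj}^{(t)}|<\phi\}.\tag{3.1}$$
The diagonal is zero, and each nonzero row is divided by its sum. The resulting matrices are generally not symmetric. The Appendix verifies Condition (M3) in each design below.

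### 3.1. Long Panels

**Theorem 4.** *Assume Conditions (M1) and (M2). Fix $n\ge5$ and let $T\to\infty$. Suppose that the attribute arrays are iid over $t$ with a positive continuous density on $\mathbb R^{n\times d}$, and that the weights are built from (3.1).*

*(i) If $Q\subset\{\|\lambda\|_1<1\}$, no estimator beats $(nT)^{-1/2}$.*

*(ii) If $Q\subset\{\|\lambda\|_1>1\}$, there is $\phi_0=\phi_0(n,Q)<\infty$ such that the design is resonant on $Q$ for every $\phi\in[\phi_0,\infty]$. The QMLE is then rate optimal, with error $O_p\{(nT)^{-1}\}$.*

Take $\phi=\infty$. Part (ii) and Fatou's lemma show that, for almost every fixed $\lambda_0$ outside the ball, $\sqrt{nT}(\hat\lambda-\lambda_0)$ has no nondegenerate normal limit. Condition (C2) was introduced as a sufficient condition for invertibility. In this design it marks the exact frontier of the root-$nT$ regime, for every $d$ and every pattern of signs.

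### 3.2. Large Sparse Networks

With many actors and independent attributes, a different norm appears. Consider the infinite tree in which each vertex meets exactly one edge of each color $1,\dots,d$. Give weight $\lambda_k$ to the edges of color $k$, and let $\rho(\lambda)$ be the norm of the weighted adjacency operator on $\ell^2$. Then $\|\lambda\|\le\rho(\lambda)\le\|\lambda\|_1$. For equal coefficients, $\rho(\lambda)=2\sqrt{d-1}\,|\lambda_1|$ (Kesten, 1959).

**Theorem 5.** *Assume Conditions (M1) and (M2), with $d\ge2$ and*
$$Q\subset\{\lambda:\max_k|\lambda_k|<1<\rho(\lambda)\}.$$
*Let all $Z_{ki}^{(t)}$ be independent and uniform on $[0,\beta n]$ for a fixed $\beta>0$, and build the weights from (3.1). There is $\phi_0=\phi_0(Q)$ such that, for each fixed $\phi\in[\phi_0,\infty)$, the design is resonant on $Q$ as $n\to\infty$, for any sequence $T\ge1$. The QMLE is then rate optimal, with error $O_p\{(nT)^{-1}\}$.*

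Each actor has about $2\phi/\beta$ neighbors per attribute on average, and this number can take any positive value. The theorem applies even when $T=1$. The point $\lambda_k=0.2$ with $d=12$ has $\rho(\lambda)\approx1.33$, so it lies in this region.

### 3.3. Random Pairings

Suppose that $n$ is even and that each attribute is discrete, with classes of size two. Let the $W_k^{(t)}$ be the adjacency matrices of independent, uniformly random perfect matchings.

**Theorem 6.** *Assume Conditions (M1) and (M2) for this design, and let $n\to\infty$.*

*(i) If $d=2$, $T=O(n)$ and*
$$Q\subset\{\lambda:\big||\lambda_1|-|\lambda_2|\big|<1<|\lambda_1|+|\lambda_2|\},$$
*the design is resonant on $Q$. The QMLE has error $O_p\{(nT)^{-1}\}$, and no estimator beats $(nT)^{-1}$.*

*(ii) If $d\ge3$, $T$ is fixed and $Q\subset\{\lambda:\rho(\lambda)<1,\ \sum_k\lambda_k\ne1\}$, no estimator beats $(nT)^{-1/2}$.*

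Part (i) shows that the first bound in Theorem 2 is sharp. Comparison with the second bound shows that redrawing the pairings in each period gains a factor of at least order $\sqrt T$ over keeping them fixed. The upper bound in part (i) also holds for the errors in Remark 1.

Part (ii) follows quickly from Bordenave and Collins (2019). It shows that leaving the $\ell_1$ ball does not always give a faster rate in large networks. Its region contains the point $\lambda_k=0.2$ with $d=6$, where $\rho(\lambda)\approx0.89$.

## 4. Conclusion

For fixed $d$, Gaussian errors and typical coefficients, the error in MIR falls from $(nT)^{-1/2}$ to at most order $(nT)^{-1}$ in resonant designs. With bounded symmetric weights, no further improvement is possible. Resonance occurs on open sets of coefficients, under both continuous and discrete attributes.

The examples are asymptotic. The configurations behind Theorems 4 and 5 can be very rare, and we do not claim that the fast rate is visible at the sample sizes used by Fan et al. (2022). Their reported standard errors scale roughly as $(nT)^{-1/2}$.

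Three problems remain open. The first is the limiting distribution of the QMLE in resonant designs. The second is whether the optimal rate in Theorems 4 and 5 is exactly $(nT)^{-1}$ or faster, since Theorem 2 does not cover their asymmetric weights. The third is the case of diverging $d$.

## Appendix

### Appendix A: Technical Conditions and Useful Lemmas

**(M1)** The error $\epsilon\sim N(0,\sigma_0^2I_N)$ is independent of the weights and of $\lambda_0$, and $\sigma_0>0$ is fixed.

**(M2)** The dimension $d$ is fixed, and $\lambda_0$ is uniform on a fixed closed cube $Q$ of positive volume, independently of the weights.

**(M3)** There is a constant $C_w$ with $\|W_k^{(t)}\|\le C_w$ for all $k$, $t$ and $n$.

By rescaling we take $\sigma_0=1$. We write $|E|$ for Lebesgue measure, and $c,C$ for positive constants that may change between lines. We use three classical facts. In the first two, $z_1,z_2,\dots$ are at most $N$ complex numbers, $K>0$, and $C$ is absolute.

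**(F1)** For real $x$ outside a set of measure $C/K$, the $j$-th smallest distance $|x-z_i|$ is at least $j/(KN)$ for every $j$. This is a form of Cartan's lemma. It follows from the Hardy–Littlewood inequality for the measure $\sum_i\delta_{\mathrm{Re}\,z_i}$ (Rudin, 1987, Theorem 7.4).

**(F2)** For real $x$ outside a set of measure $C/K$, we have $|\mathrm{Re}\sum_i(x-z_i)^{-1}|\le KN$. This is the weak-type inequality for the Hilbert transform of a finite measure (Loomis, 1946). The measure is the sum of the Cauchy laws with centers $\mathrm{Re}\,z_i$ and scales $|\mathrm{Im}\,z_i|$, where scale zero means a point mass.

**(F3)** Let $\mathcal K\subset\mathbb R^d$ be a convex body and let $E\subset\mathcal K$ have positive measure. Every real polynomial $F$ of degree at most $k$ satisfies
$$\sup_{\mathcal K}|F|\le(4d|\mathcal K|/|E|)^k\sup_E|F|$$
(Brudnyi and Ganzburg, 1973).

Averaging over a parameter to stay away from the spectrum is familiar from Wegner (1981). The translation of a flat prior in Lemma 2 is in the spirit of Pitman (1939).

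**Lemma 1.** *For every $\gamma>0$ there is $K\ge1$, depending only on $\gamma$, $d$ and $Q$, with the following property. For any weights, the set $\mathcal G$ of $\lambda\in Q$ satisfying (a)–(d) has measure at least $(1-\gamma)|Q|$:*

*(a) $|D(\lambda)|\ge e^{-KN}$;*

*(b) $\log|D(\lambda+u)/D(\lambda)|\le K\{1+(N\|u\|)^{3/2}\}$ for all $u\in\mathbb R^d$;*

*(c) $D(\lambda+u)/D(\lambda)\ge1/2$ whenever $\|u\|\le1/(KN)$;*

*(d) $\|\nabla D(\lambda)\|\le KN|D(\lambda)|$.*

*Proof.* Let $\mathcal K$ be a cube containing $Q$ and $0$, and let $E=\{\lambda\in Q:|D(\lambda)|<e^{-KN}\}$. Since $D(0)=1$, (F3) gives $|E|\le4d|\mathcal K|e^{-K}$. This handles (a).

Next let $q$ be a nonzero real polynomial in one variable, of degree at most $N$, with zeros $z_i$. For complex $a$, the quantity $\log|1+a|$ is at most both $\mathrm{Re}\,a+|a|^2/2$ and $|a|$. Hence
$$\log|1+a|\le\mathrm{Re}\,a+2|a|^{3/2}.$$
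For real $x$, the sum $\sum_i(x-z_i)^{-1}=q'(x)/q(x)$ is real. By (F1), (F2) and $\sum_jj^{-3/2}<3$, all real $x$ outside a set of measure $C/K$ satisfy
$$\log|q(x+s)/q(x)|\le\psi(KN|s|)\quad\text{for all }s\in\mathbb C,\qquad\psi(r)=r+6r^{3/2}.\tag{A.1}$$

Call $v\in[-1,1]^d$ good for $\lambda$ if $D(\lambda)\ne0$ and $|D(\lambda+sv)/D(\lambda)|\le e^{\psi(KN|s|)}$ for all $s\in\mathbb C$. Apply (A.1) on the lines parallel to a fixed $v\ne0$. This shows that $v$ is good for all $\lambda\in Q$ outside a set of measure $C_Q/K$. By Fubini's theorem and Markov's inequality, for $\lambda$ outside a set of measure $2C_Q/K$, the good $v$ fill at least half of $[-1,1]^d$.

Fix such a $\lambda$, and write $D(\lambda+u)/D(\lambda)=1+\sum_{k\ge1}F_k(u)$, with $F_k$ homogeneous of degree $k$. Cauchy's estimate gives $|F_k(v)|\le r^{-k}e^{\psi(KNr)}$ for good $v$ and every $r>0$. By (F3) and homogeneity,
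$$|F_k(u)|\le(8d\|u\|/r)^ke^{\psi(KNr)}\quad\text{for all }u\in\mathbb R^d.$$
Taking $r=16d\|u\|$ gives $|D(\lambda+u)/D(\lambda)|\le2e^{\psi(16dKN\|u\|)}$. Taking $r=1/(KN)$ gives $|F_k(u)|\le e^7(8dKN\|u\|)^k$. After $K$ is enlarged, the first bound yields (b) and the second yields (c) and (d). ∎

Given the weights, let $p_\lambda$ be the density of $Y$, with $p_\lambda=0$ if $D(\lambda)=0$. The likelihood ratio is
$$L(u)=\frac{p_{\lambda_0+u}(Y)}{p_{\lambda_0}(Y)}=\left|\frac{D(\lambda_0+u)}{D(\lambda_0)}\right|\exp\Big(\epsilon^\top Xu-\frac12\|Xu\|^2\Big).\tag{A.2}$$
Let $Q^+$ be the set of points within distance one of $Q$, and put $\kappa=|Q^+|/|Q|$.

**Lemma 2.** *Assume (M1) and (M2). Let $h$ be a function of $Y$ and the weights, with $\|h\|\le1$. Then $E\,L(h)\le\kappa$. If also $a^\top h>0$, then for every estimator and all $b,\eta>0$,*
$$P\Big\{\inf_{0\le s\le1}L(sh)\ge b,\ |a^\top(\tilde\lambda-\lambda_0)|\le\eta\,a^\top h\Big\}\le2\kappa\eta/b.$$

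*Proof.* Condition on the weights. For fixed $y$, the map $\lambda_0\mapsto\lambda_0+sh(y)$ is a translation of $Q$ into $Q^+$. Thus, for $f\ge0$ and $0\le s\le1$,
$$E\{f(\lambda_0+sh,Y)L(sh)\}\le\frac1{|Q|}\int_{Q^+}\int f(\lambda,y)p_\lambda(y)\,dy\,d\lambda.$$
The choice $f=1$ and $s=1$ gives the first claim. For the second, let $f_s(\lambda,y)$ be the indicator of $|a^\top(\tilde\lambda-\lambda)+s\,a^\top h|\le\eta\,a^\top h$. The probability in question is at most
$$b^{-1}\int_0^1E\{f_s(\lambda_0+sh,Y)L(sh)\}\,ds.$$
The claim follows because $\int_0^1f_s(\lambda,y)\,ds\le2\eta$. ∎

**Lemma 3.** *Assume (M1) and (M2). For every $\gamma>0$ there is $M$, depending only on $\gamma$, $d$ and $Q$, such that $P(\|V^{-1/2}X^\top\epsilon\|>M)\le2\gamma$.*

*Proof.* Take $K$ and $\mathcal G$ from Lemma 1. Put $h=\pm K^{-1}V^{-1/2}e_i$, where $e_i$ is a coordinate vector. Then $\|h\|\le1/(KN)$ and $\|Xh\|\le1$. If $\lambda_0\in\mathcal G$, Lemma 1(c) and (A.2) give $L(h)\ge\frac12\exp(\epsilon^\top Xh-\frac12)$. By Lemma 2 and Markov's inequality,
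$$P(\lambda_0\in\mathcal G,\ |e_i^\top V^{-1/2}X^\top\epsilon|>Kx)\le4\kappa e^{1/2-x}.$$
Sum over $i$ and take $x$ large. ∎

**Lemma 4.** *Assume (M1)–(M3), and let $R=\Delta^{-1}(\lambda_0)$.*

*(i) If $\|R\|_F=O_p(\nu_N)$ for nonrandom $\nu_N\ge1$, no estimator beats $1/\nu_N$.*

*(ii) If the weights are symmetric, then $\|R\|_F=O_p(N)$, uniformly over designs and sample sizes.*

*Proof.* (i) Choose $M$ so that $\|R\|_F\le M\nu_N$ has probability at least $1-\gamma$ for large $N$. Let $h=ca/\nu_N$ and $H=W(h)R$. Take $c\le1$ so small that $\|H\|_F\le1/2$ on this event.

We have $Xh=H\epsilon$ and $D(\lambda_0+sh)/D(\lambda_0)=\det(I-sH)$. Expanding the log determinant and using $|\mathrm{tr}\,H^k|\le\|H\|_F^k$ for $k\ge2$, we obtain
$$\inf_{0\le s\le1}\log L(sh)\ge-\tfrac14-|\epsilon^\top H\epsilon-\mathrm{tr}\,H|-\tfrac12\|H\epsilon\|^2.$$
Given $\lambda_0$ and the weights, the two random terms have total mean at most one. Hence $\inf_sL(sh)\ge b$ with probability at least $1-2\gamma$, for some $b=b(\gamma)>0$. Now apply Lemma 2.

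(ii) Let $r_*=\max_Q\|\lambda\|$, and write $\lambda_0=rv$ with $\|v\|=1$ and $0<r\le r_*$. If $\mu_j$ are the eigenvalues of $W(v)$, then
$$\|R\|_F^2=\sum_j(1-r\mu_j)^{-2}\le4N+4r_*^2\sum_{|\mu_j|>1/(2r_*)}|r-\mu_j^{-1}|^{-2}.$$
By (F1), the last sum is at most $2K^2N^2$ for $r$ outside a set of measure $C/K$. Integration over $v$ bounds the exceptional probability by $C_Q/K$. ∎

The last lemma produces resonance from a few small groups of actors. Fix a $\lambda_0$ for which $\Delta(\lambda_0)$ is almost surely invertible at every sample size. By Fubini's theorem, almost every $\lambda_0$ qualifies.

Let $W_1(z),\dots,W_d(z)$ be real matrices of a fixed size that depend smoothly on $z$ in an open Euclidean set. Write $W(u,z)=\sum_ku_kW_k(z)$. We use two terms.

- A point $z_*$ is a *crossing* if 1 is an algebraically simple eigenvalue of $W(\lambda_0,z_*)$ and its smooth real continuation $\mu(z)$ takes values on both sides of 1 in every neighborhood of $z_*$.
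- A period *displays* $z$ if it contains a group of actors whose weight matrices are the $W_k(z)$ and which has no nonzero weights to or from other actors.

**Lemma 5.** *Assume (M1). Let $z_1,\dots,z_r$ be crossings with unit eigenvectors $v_1,\dots,v_r$, and suppose that $\max_j\|W(u,z_j)v_j\|>0$ for every $u\ne0$. For small $x>0$ there are sets $\mathcal Z_j(x)$ of measure $x$, all lying in one compact subset of the domain, with the following property. If, for each $j$,*
$$\lim_{A\to\infty}\liminf_{N\to\infty}P\{\text{some period displays a point of }\mathcal Z_j(A/N)\}=1,\tag{A.3}$$
*then (2.1) holds conditionally on $\lambda_0$.*

*Proof.* By compactness, $\max_j\|W(u,z_j)v_j\|\ge2\eta\|u\|$ for some $\eta>0$. On a small closed ball $U_j$ around $z_j$, and wherever $\mu(z)\ne1$,
$$\{I-W(\lambda_0,z)\}^{-1}=\frac{v(z)l(z)^\top}{1-\mu(z)}+S(z).$$
Here $S$ is bounded, $v$ is continuous, $\|v\|=1$ and $l^\top v=1$, so that $\|l\|\ge1$. Shrink $U_j$ until $\|W(u,z)v(z)-W(u,z_j)v_j\|\le\eta\|u\|$ on it.

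The interior of $U_j$ contains a segment along which $\mu$ passes from below 1 to above 1. So does every small translate of this segment. Since $\mu$ is Lipschitz, Fubini's theorem gives $|\{z\in U_j:|1-\mu(z)|\le x\}|\ge cx$ for small $x$. We can therefore choose $\mathcal Z_j(x)\subset U_j$ of measure $x$ on which $|1-\mu|\le Cx$.

On the events in (A.3), select one displaying group for each $j$, using only the design. Let $\varepsilon_j$ be its error vector and $l_j$ the corresponding value of $l$. The vector $Xu=W(u)Y$ contains the block belonging to each selected group. Therefore, for all $u$,
$$\|Xu\|\ge\Big(\frac{\eta N}{CA}\min_j|l_j^\top\varepsilon_j|-C\max_j\|\varepsilon_j\|\Big)\|u\|.$$
Given the design, each $l_j^\top\varepsilon_j$ is normal with variance at least one, and $\|\varepsilon_j\|=O_p(1)$. Choosing first $A$ large and then $\delta$ small proves (2.1). ∎

If (2.1) holds conditionally for almost every $\lambda_0\in Q$, it holds unconditionally, by the reverse Fatou lemma and dominated convergence.

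### Appendix B: Proofs of Theorems 1–3

**Proof of Theorem 1.** Take $K$ and $\mathcal G$ from Lemma 1 and $M$ from Lemma 3, and put
$$h=K^{-1}V^{-1}a/(a^\top V^{-1}a)^{1/2}.$$
Then $h^\top Vh=K^{-2}$ and $a^\top h=K^{-1}(a^\top V^{-1}a)^{1/2}$. With probability at least $1-3\gamma$, we have $\lambda_0\in\mathcal G$ and $\|V^{-1/2}X^\top\epsilon\|\le M$. On this event, (A.2) and Lemma 1(c) give
$$\inf_{0\le s\le1}L(sh)\ge b:=\tfrac12e^{-M-1/2}.$$
By Lemma 2, the probability in the theorem is at most $3\gamma+2\kappa K\eta/b$. Take $\eta$ small and rename $\gamma$. ∎

**Proof of Theorem 2.** The first claim combines the two parts of Lemma 4. For constant weights, apply part (ii) to a single period. Since $R$ consists of $T$ equal blocks, this gives $\|R\|_F=O_p(n\sqrt T)$, and part (i) applies. ∎

**Proof of Theorem 3.** By Lemmas 1 and 3 and by (2.1), we can choose $K$, $M$ and $\delta$ so that the following event has probability as close to one as desired for large $N$:
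$$\lambda_0\in\mathcal G,\qquad\|V^{-1/2}X^\top\epsilon\|\le M,\qquad\varrho_{\min}(X^\top X)\ge\delta^2N^2,\qquad N/2\le\|\epsilon\|^2\le2N.$$
We work on this event. For $u=\lambda-\lambda_0$, write $x=\|Xu\|$. Then
$$N\|u\|\le x/\delta,\qquad\|V^{1/2}u\|\le(1+\delta^{-2})^{1/2}x,\qquad|\epsilon^\top Xu|\le M_1x,\tag{A.4}$$
where $M_1=M(1+\delta^{-2})^{1/2}$. It suffices to bound $x$. For least squares, $x^2=\epsilon^\top Xu$, so $x\le M_1$.

For the QMLE, suppose that $\ell_c(\lambda)\ge\ell_c(\lambda_0)$ and $x\ge4M_1$. Then $\|Y-X\lambda\|^2\ge\|\epsilon\|^2+x^2/2$, and hence
$$\frac N2\log\Big(1+\frac{x^2}{4N}\Big)\le\log|D(\lambda)/D(\lambda_0)|.\tag{A.5}$$

*Step I: a preliminary bound.* By (M3), $|D(\lambda)|\le\|\Delta(\lambda)\|^N\le\{C(1+\|u\|)\}^N$. Together with Lemma 1(a), (A.4) and (A.5), this gives a constant $C_1$ such that
$$1+\frac{x^2}{4N}\le C_1\Big(1+\frac{x^2}{\delta^2N^2}\Big).$$
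For $N\ge8C_1/\delta^2$, it follows that $x^2\le8C_1N$.

*Step II: the final bound.* Apply $\log(1+z)\ge z/(1+z)$ to the left side of (A.5), and Lemma 1(b) to the right side. By Step I,
$$\frac{x^2}{8(1+2C_1)}\le K\{1+(x/\delta)^{3/2}\}.$$
Thus $x$ is bounded by a constant throughout $\{\lambda:\ell_c(\lambda)\ge\ell_c(\lambda_0)\}$.

Finally, $\|Y-X\lambda\|^2\ge N/2-M_1^2>0$ for all $\lambda$ when $N$ is large. Hence $e^{\ell_c}$ is continuous, the preceding set is compact, and a maximizer exists. The bound for $\hat B_t$ follows from (M3). ∎

**Proof of Remark 1.** Normality entered the last proof only through Lemma 3. Lemmas 1 and 4(ii) do not involve the errors. The $k$-th entry of $X^\top\epsilon$ is $\epsilon^\top W_kR\epsilon$. Given $\lambda_0$ and the weights, its mean is $\mathrm{tr}(W_kR)=-\partial_kD(\lambda_0)/D(\lambda_0)$ and its variance is at most $C\|R\|_F^2$. Lemmas 1(d) and 4(ii) give $\|X^\top\epsilon\|=O_p(N)$. Hence $\|V^{-1/2}X^\top\epsilon\|=O_p(1)$, as required. ∎

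### Appendix C: Proof of Theorem 4

The weights are nonnegative with row sums at most one, so (M3) holds with $C_w=\sqrt n$. In part (i), the absolute row sums of $R$ are at most $(1-\|\lambda_0\|_1)^{-1}$. Thus $\|R\|_F\le C\sqrt N$, and Lemma 4(i) applies. Part (ii) takes three steps.

*Step I: three attribute patterns.* For $x>0$, put $f=e^{-x^2}$ and $s=1+2f^4+(n-4)f$. Let
$$v=(1,1,-1,-1,0,\dots,0)^\top,\qquad v^\circ=(1,-1,0,\dots,0)^\top.$$
If $2x<\phi$, direct multiplication gives the following eigenpairs of the weight matrix.

| Attribute vector | Eigenvector | Eigenvalue |
|---|---|---|
| $z^+=(x,x,-x,-x,0,\dots,0)$ | $v$ | $w_+=(1-2f^4)/s$ |
| $z^-=(x,-x,x,-x,0,\dots,0)$ | $v$ | $w_-=-1/s$ |
| $z^\circ=(x,x,0,\dots,0)$ | $v^\circ$ | $w_\circ=-1/\{1+(n-2)f\}$ |

Let $w_*=-1/(n-1)$. As $x$ runs from $0$ to $\infty$, both $w_-$ and $w_\circ$ decrease strictly from $w_*$ to $-1$. Also, $w_+$ increases strictly from $w_*$ to 1, because
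$$dw_+/df=-\{16f^3+(n-4)(1+6f^4)\}/s^2.$$

The eigenvalue $w_+$ is simple. For $z^+$, differences of actors with equal attributes give the eigenvalue $-1/s$ twice and $-1/(n-5+4f)$ with multiplicity $n-5$. Both values are below $w_*$. Vectors that are constant on the first four actors and constant on the rest give the eigenvalues 1 and
$$w_++\frac{4f^4}s-\frac{4f}{n-5+4f}.$$
The latter is below $w_+$, since $s>f^3(n-5+4f)$.

The eigenvalue $w_\circ$ is also simple. For $z^\circ$, the other eigenvalues are 1, $-1/(n-3+2f)$ with multiplicity $n-3$, and $-w_\circ-2f/(n-3+2f)$. All exceed $w_\circ$, since $1+(n-2)f<n-3+2f$ for $n\ge5$.

*Step II: prescribed joint eigenvalues.* Choose $\varpi<1$ such that $\varpi\|\lambda\|_1>1$ on $Q$. Let $\Omega$ consist of the $w\in(-\varpi,\varpi)^d$ with no coordinate equal to $w_*$. For $w\in\Omega$, define an attribute array $z(w)$ as follows.

- If some $w_k>w_*$, use $z^+$ for the attributes with $w_k>w_*$, and $z^-$ for the others.
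- If all $w_k<w_*$, use $z^\circ$ for every attribute.

For attribute $k$, choose $x$ so that the tabulated eigenvalue equals $w_k$. The required values of $x$ are bounded, and we take $\phi_0$ larger than twice this bound. The weights are then smooth near every $z(w)$, and $z(w)$ is continuous on $\Omega$.

The matrices $W_k(z(w))$ share an eigenvector $v_w$, and
$$W(u,z(w))v_w=(u^\top w)v_w\quad\text{for all }u.\tag{A.6}$$
Moreover, $w_k$ is a simple eigenvalue of $W_k(z(w))$ for at least one $k$.

*Step III: crossings.* For fixed $w\in\Omega$, the function
$$\chi_w(\lambda)=\partial_\zeta\det\{\zeta I-W(\lambda,z(w))\}\big|_{\zeta=\lambda^\top w}$$
is a homogeneous polynomial in $\lambda$. By Step II, it is nonzero at some coordinate vector. Fubini's theorem shows that, for almost every unit vector $\bar\lambda$, we have $w\in\Omega$ and $\chi_w(\bar\lambda)\ne0$ for almost every $w\in(-\varpi,\varpi)^d$.

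Now slice this cube by the hyperplanes $\bar\lambda^\top w=c$, $c>0$, and put $\lambda_0=\bar\lambda/c$. For almost every $\lambda_0\in Q$, almost every point of
$$\{w\in(-\varpi,\varpi)^d:\lambda_0^\top w=1\}$$
lies in $\Omega$ and makes 1 a simple eigenvalue of $W(\lambda_0,z(w))$. Each such $z(w)$ is a crossing, because $\mu(z(w'))=\lambda_0^\top w'$ for $w'$ near $w$.

The slice is nonempty, since $\varpi\|\lambda_0\|_1>1$. It is relatively open in a hyperplane that misses the origin, so we can choose $d$ linearly independent points $w$ of this kind. By (A.6), the corresponding crossings satisfy the hypothesis of Lemma 5.

The attribute density is bounded below on compact sets. Hence the probability that no period displays a point of $\mathcal Z_j(A/N)$ is at most $(1-cA/N)^T\le e^{-cA/n}$. This proves (A.3). ∎

### Appendix D: Proof of Theorem 5

We first check (M3). Fix an attribute, a period and an actor $j$. Suppose that $q$ other actors lie less than $\phi$ to the right of $j$. They are neighbors of one another and of $j$, so each has an unnormalized row sum of at least $qe^{-\phi^2}$. Together they contribute at most $e^{\phi^2}$ to column $j$. The same holds on the left. Column sums are therefore at most $2e^{\phi^2}$, and $\|W_k^{(t)}\|^2\le2e^{\phi^2}$.

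*Step I: a finite tree with a crossing.* The norms of the restrictions of the tree operator to balls around a root are continuous in $\lambda$ and increase to $\rho(\lambda)$. By compactness, some ball of radius at least one has norm above one throughout $Q$. Let $J$ be the number of its non-root vertices.

To each non-root vertex attach a new leaf, using the color of the edge to its parent. The enlarged tree has $b=2J+1$ vertices. Its edges form $J$ paths of the form parent–child–leaf, and paths of the same color are vertex-disjoint.

Define $W_k$ from the paths of color $k$. In path $j$, the parent and the leaf each put weight one on the child. The child puts weight $p_j$ on the parent and $1-p_j$ on the leaf. These are the weights produced by (3.1) when the three attribute values have successive gaps $x_j,y_j$ satisfying
$$0<x_j,y_j<\phi<x_j+y_j,\qquad p_j=(1+e^{x_j^2-y_j^2})^{-1}.$$
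Put $z=(x_j,y_j)_{j\le J}$. Every $p_j\in(p_\phi,1-p_\phi)$ is attainable, where $p_\phi=(1+e^{\phi^2})^{-1}$.

Since the graph is a tree, conjugation by a diagonal matrix of signs turns $\sum_k\lambda_kW_k$ into $\sum_k|\lambda_k|W_k$. Let $r(\lambda,p)$ be the spectral radius of this matrix when all $p_j=p$.

- At $p=0$ the matrix is block triangular, and its nonzero diagonal blocks are the child–leaf pairs. Thus $r(\lambda,0)=\max_k|\lambda_k|<1$.
- At $p=1$ the columns of the new leaves vanish, and the remaining block is the operator on the ball. Thus $r(\lambda,1)>1$.

By continuity there is $p_0\in(0,1/2)$ with $r(\lambda,p_0)<1<r(\lambda,1-p_0)$ on $Q$. Choose $\phi_0$ so that $p_{\phi_0}<p_0$.

Fix $\lambda_0\in Q$ with no zero coordinate. For $0<p<1$ the nonnegative matrix is irreducible. By the Perron–Frobenius theorem, $r(\lambda_0,p)$ is a simple eigenvalue, and so it is analytic in $p$. Hence $r-1$ changes sign at some $p_*\in(p_0,1-p_0)$. Any $z_*$ with all $p_j=p_*$ is a crossing, and its eigenvector $v$ has no zero entry.

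At a new leaf of color $k$, the entry of $W(u,z_*)v$ equals $u_kv_{\rm child}$. Every color occurs, so $W(u,z_*)v\ne0$ for $u\ne0$. Lemma 5 therefore applies with this single crossing.

*Step II: counting isolated copies.* Let $\mathcal Z=\mathcal Z_1(A/N)$. For a period and an ordered $b$-tuple of distinct actors, consider the event that the tuple has gaps $z\in\mathcal Z$ and has exactly the edges of the enlarged tree, with no edge to any other actor. Its probability is
$$\{1+O(n^{-1})\}(\beta n)^{-2J}\int_{\mathcal Z}e^{-\Gamma(z)/\beta}\,dz,\qquad\Gamma(z)=2\phi(db-2J)+\sum_j(x_j+y_j).\tag{A.7}$$

To see this, note that over the $d$ attributes the tuple forms $db-2J$ clusters, each a triple or a single actor. Change variables to the $2J$ gaps and the leftmost point of each cluster. Except for a fraction $O(n^{-1})$ of these positions, the $\phi$-neighborhoods of the clusters in each attribute are disjoint and lie inside $[0,\beta n]$. Their total length is then $\Gamma(z)$. The other $n-b$ actors avoid them with probability $\{1+O(n^{-1})\}e^{-\Gamma(z)/\beta}$. Since $\Gamma$ is bounded, (A.7) follows uniformly in $\mathcal Z$.

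The same calculation for two disjoint tuples shows that their joint probability is $1+O(n^{-1})$ times the product of their probabilities.

Let $S$ count these events over all tuples and periods. Since $b=2J+1$, (A.7) gives $ES\ge cN|\mathcal Z|=cA$. Two copies in one period are connected components, so they are disjoint or have the same set of actors. Different periods are independent. It follows that
$$ES^2\le b!\,ES+\{1+O(n^{-1})\}(ES)^2.$$
Chebyshev's inequality gives $P(S=0)\le b!/(cA)+O(n^{-1})$, which proves (A.3). ∎

### Appendix E: Proof of Theorem 6

The weights are symmetric with norm one, so (M3) holds. For part (i), Theorems 2 and 3 reduce the claim to (2.1), which we prove in three steps.

*Step I: the spectrum of a cycle.* Two matchings decompose the actors into alternating cycles, where a double edge counts as a cycle of length two. Consider a cycle of length $2q$, and let $\vartheta=2\pi j/q$ for an integer $j$. On the Fourier mode $\vartheta$, the matrix $W(u)$ acts as
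$$\begin{pmatrix}0&u_1+u_2e^{-\mathrm i\vartheta}\\u_1+u_2e^{\mathrm i\vartheta}&0\end{pmatrix}.$$
The real subspace spanned by the modes $\pm\vartheta$ is invariant under both weight matrices. On it,
$$W(u)^2=|u_1+u_2e^{\mathrm i\vartheta}|^2I,\qquad|u_1+u_2e^{\mathrm i\vartheta}|^2\ge(1-|\cos\vartheta|)\|u\|^2.$$
This subspace contains a unit eigenvector $v$ of $W(\lambda_0)$ with eigenvalue $\mu=|\lambda_{01}+\lambda_{02}e^{\mathrm i\vartheta}|$. Since $v^\top Y=v^\top\epsilon/(1-\mu)$,
$$\varrho_{\min}(X^\top X)\ge(1-|\cos\vartheta|)(v^\top\epsilon)^2/(1-\mu)^2.\tag{A.8}$$

Define $\alpha\in(0,1/2)$ by
$$\cos2\pi\alpha=\frac{1-\lambda_{01}^2-\lambda_{02}^2}{2\lambda_{01}\lambda_{02}}.$$
By the assumption on $Q$, the number $\alpha$ exists and is bounded away from 0 and $1/2$. Along each ray, the right side is monotone with derivative bounded away from zero on $Q$. Hence $\alpha$ has a density bounded by some $C_0$. Also, $|\lambda_{01}+\lambda_{02}e^{2\pi\mathrm i\alpha}|=1$, so
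$$|1-\mu|\le C|\alpha-j/q|.\tag{A.9}$$

*Step II: cycle lengths.* Put $m=n/2$, and let $2\tau_t$ be the length of the cycle through actor 1 in period $t$. Explore this cycle one pair at a time. If it is still open, it closes at step $q$ with probability $1/(2m-2q+1)$. Therefore
$$\frac{P(\tau_t=q+1)}{P(\tau_t=q)}=\frac{2m-2q}{2m-2q-1}>1\qquad(1\le q<m).$$
It follows that $P(\tau_t=q)\ge1/n$ for $1\le q\le m$. The closing probabilities also give $P(\tau_t\le\gamma m)\le\gamma$ for $0<\gamma\le1/2$.

*Step III: rational approximation.* Let $T\le C_1n$ and $A\ge4C_1$. We claim that, with probability at least $1-(8C_0+1)\gamma-e^{-A/8}$, there are $t$ and $j$ such that
$$\tau_t>\gamma m\quad\text{and}\quad|\alpha-j/\tau_t|\le2A/(\gamma N).\tag{A.10}$$

If $T<2A$, this holds whenever $\tau_1>\gamma m$, because some $j/\tau_1$ lies within $1/(2\tau_1)$ of $\alpha$.

Suppose that $T\ge2A$. Put $\eta=A/T\le1/2$, so that $m\eta\ge2$. Call $q\in\{1,\dots,m\}$ useful if $q\alpha$ is within $\eta$ of an integer. Some arc of length $\eta$ contains at least $m\eta$ of the points $\alpha,2\alpha,\dots,m\alpha$ modulo one. Subtracting the smallest index, as in Dirichlet's pigeonhole argument, gives at least $m\eta-1\ge m\eta/2$ useful integers.

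The expected number of useful integers not exceeding $\gamma m$ is at most $2C_0\eta\gamma m$. With probability at least $1-8C_0\gamma$, there are thus at least $m\eta/4$ useful integers above $\gamma m$. Given such an $\alpha$, each $\tau_t$ is one of them with probability at least $\eta/8$, independently over $t$. All periods miss with probability at most $e^{-A/8}$. A hit gives (A.10), which proves the claim.

On (A.10), the factor $1-|\cos\vartheta|$ is bounded below for large $N$. By (A.8) and (A.9),
$$\varrho_{\min}(X^\top X)\ge c(\gamma N/A)^2(v^\top\epsilon)^2.$$
The vector $v$ is chosen from $\lambda_0$ and the weights alone, so $v^\top\epsilon$ is conditionally standard normal. This proves (2.1).

For the errors in Remark 1, note that the entries of $v$ are at most $(2/\tau_t)^{1/2}$ in absolute value, and this tends to zero. The Berry–Esseen theorem makes $v^\top\epsilon$ asymptotically standard normal, and (2.1) follows again.

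For part (ii), we use Theorem 2 of Bordenave and Collins (2019). For fixed coefficients and independent uniform matchings, it states that the spectrum of $B_t$ on $\mathbf 1^\perp$ converges in probability, in Hausdorff distance, to the spectrum of the tree operator. On $\mathbf 1$, the eigenvalue is $\sum_k\lambda_{0k}$. Since $Q$ is compact and $T$ is fixed, dominated convergence gives $\|R\|\le C$ with probability tending to one. Hence $\|R\|_F=O_p(\sqrt N)$, and Lemma 4(i) completes the proof. ∎
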